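# The Optimal Error of Adaptive Data Collection for Crowdsourced Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing system becomes more accurate when it sends new workers to the tasks that are still in doubt. Previous analyses describe this gain by an exponential rate, computed in the limit of infinitely many tasks. We determine the optimal error probability itself, up to a constant factor that depends neither on the number of tasks nor on the budget. Our main result concerns workers of unknown accuracy who label a fixed number of tasks each. It holds for every budget once the number of tasks exceeds a constant, and consists of a lower bound for all policies and a new policy that matches it. For known accuracies bounded away from 0 and 1, we show that uncertainty sampling is optimal up to a constant factor from two tasks onwards. In both cases the optimal rate is an explicit function of the number of tasks.

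## 1 Introduction

An employer who crowdsources a classification job pays for several noisy labels per task and then aggregates them. The aggregation step is well understood. Karger et al. [2014] show that the error decays exponentially in the number $R$ of labels per task. Gao et al. [2016] find the exact exponent when workers can be estimated accurately, and Ok et al. [2016] prove that belief propagation is asymptotically optimal on sparse random assignments with enough labels per task.

Less is known about the collection step. Karger et al. [2014] and Khetan and Oh [2016] determine the adaptive budget up to constant factors, which leaves a constant factor in the exponent of the error. Manino et al. [2018] model collection as a random walk. For known accuracies they bound the error of uncertainty sampling by $\exp(-D(R-1))$, where $D$ is the drift of the walk, and they show that their adaptive guarantee has at least four times the exponent of their non-adaptive one. Their journal version obtains an adaptive rate more than twice the uniform rate [Manino et al., 2019a]. For unknown Beta-distributed accuracies, Manino et al. [2019b] derive the analogous drift for a streaming algorithm, assuming that its predictions have already converged.

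The drift describes the limit of infinitely many tasks. A project with $M$ tasks and a hard budget is instead a fixed-budget active testing problem. For such problems the optimal exponent is characterised in general only as the value of a game [Komiyama et al., 2022; Vijayan, 2025]. For the closely related thresholding bandit, the upper and lower bounds of Ouhamma et al. [2021] differ by a constant factor in the exponent.

We prove that the smallest error achievable by any policy and aggregator satisfies

$$c\,e^{-c_MR}\;\le\;P^*\;\le\;C\,e^{-c_MR},\tag{1}$$

where $c_M$ is explicit and $c,C>0$ depend on neither $M$ nor $R$. First, we establish (1) for known accuracies, where uncertainty sampling attains it. Second, and mainly, we establish (1) for unknown accuracies, without gold tasks or a convergence assumption. Finally, we compare $c_M$ with the rate of non-adaptive policies. One consequence is that the error $e^{-DR}$ is attainable up to a constant factor if and only if $R=O(M)$.

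Section 2 defines the model. Sections 3 and 4 treat known and unknown accuracies, and Section 5 concludes. Appendix A contains the proofs.

## 2 Preliminaries

We use the one-coin model of Dawid and Skene [1979]. The class vector $y\in\{\pm1\}^M$ is uniformly random. There are $N$ workers, who arrive one at a time, label $Q$ distinct tasks and leave, so $R=QN/M$. Their accuracies $p$ are drawn independently from a known distribution $f_p$. Given $p$, each label is correct with probability $p$, independently of the others.

The error of a system is $P_e=\frac1M\sum_i\mathbb P(\hat y_i\ne y_i)$, and $P^*$ is its infimum over all policies and aggregators. The letters $c,C$ denote positive constants that depend only on $f_p$ and $Q$ and may change from line to line.

### 2.1 Weights and Steps

Let $\xi_q=+1$ if a worker's $q$-th label is correct and $\xi_q=-1$ otherwise. We give this label a weight $w_q$ and call $s_q=\xi_qw_q$ its *step*.

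**Known accuracies.** Here $Q=1$, the accuracy is revealed when the worker arrives, and $w_1=\log(p/(1-p))$. As in Theorem 5 of Manino et al. [2018], we assume $|w_1|\le a<\infty$. We exclude the crowd with $p=1/2$ almost surely. The *outcome* of a worker is $(p,\xi_1)$.

**Unknown accuracies.** Here $Q$ is any fixed integer, $p$ is never revealed, and the outcome is $(\xi_1,\dots,\xi_Q)$. We assume $\mathbb P(0<p<1)>0$ and $\bar p=\mathbb Ep>1/2$. The case $\bar p<1/2$ follows by negating all labels. If $n$ of the worker's other labels are correct, we set $w_q=w(n)$, where

$$w(n)=\log\frac{\mathbb E[p^{n+1}(1-p)^{Q-1-n}]}{\mathbb E[p^{n}(1-p)^{Q-n}]},\qquad 0\le n<Q.$$

We put $a=\max_n|w(n)|$ and $\bar w=\log(\bar p/(1-\bar p))$. Since $\bar p$ is an average of the numbers $1/(1+e^{-w(n)})$, we have $\bar w\le a$.

In both models,

$$\text{reversing }\xi_q\text{ leaves }w_q\text{ unchanged and multiplies the probability of the outcome by }e^{-s_q}.\tag{2}$$

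Define

$$D=\mathbb Es_1,\qquad\Lambda_1(x)=-\log\mathbb Ee^{-xs_1},\qquad\Lambda_Q(x)=-\log\mathbb Ee^{-x(s_1+\dots+s_Q)}.$$

The function $\Lambda_1$ is strictly concave, and (2) makes it symmetric about $1/2$. Hence $D>0$.

### 2.2 Collection Policies

A policy may choose each task using everything observed so far. This includes the current worker's earlier answers and, in the known model, the current worker's accuracy. A policy is *non-adaptive* if all its assignments are fixed in advance, as in uniform allocation (`UNI`).

With known accuracies, let $z_i$ be the weighted sum of the labels on task $i$. Uncertainty sampling (`US`) picks a task with the smallest $|z_i|$ and predicts $\operatorname{sign}z_i$ [Welinder and Perona, 2010]. Information gain maximisation (`IG`) [Simpson and Roberts, 2014] also picks such a task whenever the worker's weight is non-zero [Manino et al., 2018, Theorem 4].

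## 3 Data Collection with Known Accuracies

### 3.1 A Random Walk in Two Stages

An informal picture suggests the right rate. Under `US` all the $|z_i|$ rise to a common level $h$, which takes $Mh$ units of evidence. If one task then turns out to be on the wrong side, another $h$ units are needed to bring it back to zero. The evidence must therefore be divided by $M+1$. Accordingly, we define

$$\lambda=\mu=\frac1{M+1},\qquad\kappa=\Lambda_1(\mu)=-\log\mathbb E\big[p^{1-\mu}(1-p)^{\mu}+p^{\mu}(1-p)^{1-\mu}\big],\qquad c_M=M\kappa.$$

For $M=2$ and identical workers, $\kappa$ equals the zero-rate feedback exponent of Berlekamp [1964], where a similar two-stage phenomenon occurs.

### 3.2 Performance of Arbitrary Policies

**Theorem 1.** *With known accuracies, $P^*\ge c\,e^{-c_MR}$ for all $M\ge2$ and all $N$.*

Strict concavity gives $c_M<D$. The bound $\exp(-D(R-1))$ is proved by letting $M\to\infty$, and Theorem 1 shows that it fails for each fixed $M\ge2$ once $R$ is large. For example, $p=0.8$ gives $D\approx0.83$, while $c_2\approx0.39$ and $c_{10}\approx0.70$.

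### 3.3 Performance of the US and IG Policies

**Theorem 2.** *With known accuracies, `US` and `IG` satisfy $P_e\le12\,e^{a}\,e^{-c_MR}$ for all $M$ and $N$.*

Thus no policy improves on `US` by more than a constant factor, even if it knows the budget and matches workers to tasks by their accuracy.

### 3.4 Policy Comparison

By the rate of a policy we mean $\limsup_{R\to\infty}-R^{-1}\log P_e$ for fixed $M$.

**Theorem 3.** *With known accuracies and $M\ge2$, the best non-adaptive rate is $c_{uni}=\Lambda_1(1/2)$, and*
$$c_M/c_{uni}>2M/(M+1).$$
*For identical workers this ratio tends to $2M/(M+1)$ as $p\to1$, and to $4M^2/(M+1)^2$ as $p\to1/2$.*

The value of $c_{uni}$ is the classical Chernoff exponent, and the limiting factor 2 agrees with Manino et al. [2019a]. The factor 4 of Manino et al. [2018] compares two guarantees and does not hold in general for the true rates.

## 4 Data Collection with Unknown Accuracies

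### 4.1 Performance of Arbitrary Policies

The two stages now run at different speeds. All $Q$ labels of a worker help to raise the common level, but only one can help a task that is returning to zero. Each stage therefore needs its own parameter. We define $\lambda$, $\mu\in(0,1/2)$ and $\kappa$ by

$$M\lambda+\mu=1,\qquad\kappa=\Lambda_Q(\lambda)=\Lambda_1(\mu),\qquad c_M=M\kappa/Q.\tag{3}$$

For large $M$, the function $\Lambda_Q((1-\mu)/M)-\Lambda_1(\mu)$ is decreasing and changes sign on $[0,1/2]$, so the solution exists and is unique. For $Q=1$ it has the form given in Section 3.1. Taylor expansion gives $\mu=Q/M+O(M^{-2})$ and

$$c_M=D-\frac1M\Big(QD+\frac{\operatorname{Var}(s_1+\dots+s_Q)}{2Q}\Big)+O(M^{-2}).\tag{4}$$

**Theorem 4.** *With unknown accuracies, there is $M_0=M_0(f_p,Q)$ such that $P^*\ge c\,e^{-c_MR}$ for all $M\ge M_0$ and all $N$.*

### 4.2 Performance of the POOL Policy

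The weight of a label depends on the classes of the worker's other tasks, which must be guessed. A wrong guess distorts the weight, and two wrong tasks that keep sharing workers can confirm each other. The following policy, `POOL`, limits this effect while discarding very few labels. It has integer parameters $m$, $K$ and $H=2Q^2Km$.

Each task has a score $z_j$, initially zero, and a *reference*, which is the majority of the labels used on it so far. A pointer moves cyclically through the tasks, and $k=1,2,\dots$ is its current *lap*. A pool of tasks, initially empty, is ordered by time of admission. For each worker we do the following.

1. **Refill.** While the pool has fewer than $H$ tasks, advance the pointer. Admit the task $j$ under it if $j$ is outside the pool and $|z_j|<ak$.
2. **Assign.** There are two kinds of worker.
   - If some pool task has already had $Kk$ regular workers, the new worker is *plain*. Ask for a label $x$ on that task, add $\bar wx$ to its score, and discard the worker's other labels.
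   - Otherwise the worker is *regular*. Assign the oldest pool task and $Q-1$ other pool tasks such that (i) none of the latter was given to any of the previous $m$ regular workers, and (ii) every two of the $Q$ tasks have shared fewer than $k/m$ regular workers. For each label $x$, add $xw(n)$ to its task's score, where $n$ counts the worker's other labels that agree with their references.
3. **Release.** Update the references, and remove from the pool every task with $|z_j|\ge ak$.

The prediction is $\operatorname{sign}z_j$. A regular assignment can always be found greedily: rule (i) excludes at most $Qm$ tasks, and under rule (ii) each chosen task excludes at most $(Q-1)Km$ others.

**Theorem 5.** *With unknown accuracies, there are $m$, $K$ and $M_0$, depending only on $f_p$ and $Q$, such that `POOL` satisfies $P_e\le C\,e^{-c_MR}$ for all $M\ge M_0$ and all $N$.*

Theorems 4 and 5 together give (1). By (4), $P^*e^{DR}$ stays bounded exactly when $R/M$ does. For Beta crowds, $D$ is the rate $G_{sorted}$ of Manino et al. [2019b]. That rate is therefore attainable without a convergence assumption when $R=O(M)$, and no policy exceeds it.

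### 4.3 Policy Comparison

**Theorem 6.** *With unknown accuracies and $M\ge M_0$, every non-adaptive policy has rate at most $\Lambda_1(1/2)$, and $c_M/\Lambda_1(1/2)>2M/(M+Q)$.*

## 5 Conclusions

We have determined the optimal error of adaptive data collection up to a constant factor, uniformly in the number of tasks and the budget. Apart from Theorem 2 we have not computed the constants, and the threshold $M_0$ given by our proof is large. Unknown accuracies with $M<M_0$ are not covered, and neither are known accuracies with unbounded weights. It would also be useful to know whether uncertainty sampling on the exact posterior matches `POOL`.

## A Proofs

Write $\mathbb P_y$ for the law given $y$, and $y^i$ for $y$ with coordinate $i$ reversed. Let $\tilde{\mathbb P}$ reweight each outcome by $e^{\kappa-\lambda\sum_qs_q}$, and let $\hat{\mathbb P}$ reweight it by $e^{\kappa-\mu s_1}$. Note that $c_MR=N\kappa$.

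In the ranges of Theorems 1, 4 and 5, the numbers $\lambda,\mu,\kappa$ lie between $c/M$ and $C/M$, and $\mu\le1/3$. The means $\tilde D=\tilde{\mathbb E}\sum_qs_q$ and $\hat D=\hat{\mathbb E}s_1$, and the variance of $s_1$ under $\hat{\mathbb P}$, lie between $c$ and $C$.

### Proof of Theorems 1 and 4

We may assume that the policy is deterministic. Fix $y$, and let $Z_i(t)$ be the sum of the steps on task $i$ among the first $t$ workers. For every policy, $S_t=\sum_iZ_i(t)$ is a random walk with increments distributed as $\sum_qs_q$. By (2), $d\mathbb P_{y^i}/d\mathbb P_y=e^{-Z_i(t)}$ on the first $t$ workers. Hence

$$\mathbb P_y(\hat y_i\ne y_i)+\mathbb P_{y^i}(\hat y_i\ne-y_i)\;\ge\;e_i:=\mathbb E_y\min\{1,e^{-Z_i(N)}\}.\tag{5}$$

It suffices to prove $\frac1M\sum_ie_i\ge ce^{-N\kappa}$ for each $y$.

**Step 1: a supermartingale.** Reweight the first $t$ workers by a density $g(S_t)$, where $\log g$ is Lipschitz with constant $\lambda+1/(6M)$. We claim that $e^{-Z_i/6}$ is then a supermartingale up to time $t$.

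Given the past, the next outcome is reweighted by a function of $\sum_qs_q$ with the same Lipschitz bound. For each $q$, condition on all of this outcome except $\xi_q$. This determines $w=w_q$ and whether task $i$ is asked in position $q$. It suffices that the odds of $s_q=|w|$ against $s_q=-|w|$ be at least $e^{|w|/6}$ when $w\neq0$.

With known accuracies the Lipschitz constant is at most $5/12$, so the odds are at least $e^{|w|-5|w|/6}$. With unknown accuracies, reversing $\xi_q$ changes the sum by at most $2Qa$, so the odds are at least $e^{|w|-4Qa/M}$. There are finitely many weights, so this is enough for large $M$.

**Step 2: small budgets.** Step 1 gives $\tilde{\mathbb E}Z_i(N)^-\le6$. Using $1/M=\lambda+\mu/M$, the bound $S_N/M\le aR$ and Jensen's inequality twice,

$$\frac1M\sum_ie_i\ge e^{-N\kappa}\,\tilde{\mathbb E}\exp\Big(-\frac{\mu S_N}M-\frac1M\sum_iZ_i(N)^-\Big)\ge e^{-N\kappa-\mu aR-6}.$$

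This settles the case $R\le R_0M$ for any constant $R_0$. From now on $R>R_0M$, with $R_0$ large.

**Step 3: running maxima.** Fix $t\le N$, and put $v=S_t/M$ and $\bar Z_i(t)=\max_{u\le t}Z_i(u)$. We claim that

$$\tilde{\mathbb P}\Big(\frac1M\sum_ie^{v-\bar Z_i(t)}\ge c\Big)\ge\frac34.\tag{6}$$

We condition on a noisy copy of $v$, as in the Laplace mechanism of Dwork et al. [2006]. Let $v'=v+\eta$, where $\eta$ is independent with density $e^{-|x|/6}/12$. Step 1 applies to $\tilde{\mathbb P}(\cdot\mid v')$.

For an integer $l\ge0$, let $Y_{il}\geq 0$ be the largest amount by which $Z_i$ falls below $l$ between first reaching $[l,\infty)$ and time $t$, with $Y_{il}=0$ if this does not happen. The maximal inequality gives $\tilde{\mathbb P}(Y_{il}>x\mid v')\le e^{-x/6}$. Summing over $l$ shows that $G_i=\sup_l(Y_{il}-|l-v'|/2)^+$ has mean at most $C$.

Put $x_i=\bar Z_i(t)-v$. Taking $l=\lfloor\bar Z_i(t)\rfloor$ gives
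$$\bar Z_i(t)-Z_i(t)\le2+G_i+|\eta|+|x_i|/2.$$
The left side has the same average over $i$ as $x_i$. By Markov's inequality, $\frac1M\sum_i(x_i-|x_i|/2)\le C$ with probability at least $3/4$.

On this event, either $\frac1M\sum_ie^{-x_i}>1$ or $\frac1M\sum_ix_i^-\le1$. In the second case the identity $x=2(x-|x|/2)+2x^-$ gives $\frac1M\sum_ix_i\le2C+2$. Jensen's inequality proves (6).

**Step 4: the second stage.** Let $S'$ be a random walk with steps distributed as $s_1$, and put $F_n(x)=\mathbb P(S'_n\le x)$. For a constant $b\ge1$ to be chosen, define
$$q_n(x)=F_n(x)-2e^{-b}F_n(x+2a+2b).$$
Start from any history with at most $n$ workers left, under any class vector. Let $X$ be the running sum of the later steps on task $i$. We claim that, with probability at least $q_n(x)$, the process $X$ stays above $-b$ and ends at most $x+b$.

Generate each worker's answer to task $i$ whether or not it is requested. Compute its weight from the worker's first $Q-1$ answers to other tasks, or from $p$ in the known model. After padding with unused workers, these steps form a copy of $S'$. Write $S'=X+X'$, where $X'$ collects the steps that are not requested.

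Whether a step is requested is determined by the past and the data defining its weight. Reweight by the martingale $e^{-X}$, stopped when $X$ first reaches $(-\infty,-b]$. By (2), if we reverse the requested steps up to that time, the resulting sequence has under the new law the original law of the steps of $S'$. Therefore
$$\mathbb P(\min X\le-b,\ S'_n\le x)\le e^{-b}F_n(x+2a+2b).$$
The same holds for $X'$, which proves the claim.

Let $\ell_k=k(a+b)$ for $k\ge0$. Let $\tau_k$ be the first time that $Z_i\ge\ell_k$, with $\tau_k=\infty$ if there is none. Then
$$e_i\ge\sum_k\mathbb E_y\big[e^{-Z_i(N)};\ \tau_k\le N<\tau_{k+1},\ Z_i(N)\ge0\big].$$
Given the history at $\tau_k$, the factor $e^{-(Z_i(N)-Z_i(\tau_k))}$ changes the law of the remaining labels to $\mathbb P_{y^i}$. Under that law $Z_i(\tau_k)-Z_i(\cdot)$ is the process $X$, and $\ell_k\le Z_i(\tau_k)<\ell_k+a$. For the levels that are never reached we use
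$$e_i\ge\mathbb E_ye^{-\bar Z_i(N)}\ge c\sum_ke^{-\ell_k}\mathbb P_y(\tau_k=\infty).$$
Averaging the two bounds and using $q_n\le1$, we obtain

$$e_i\ge c\sum_ke^{-\ell_k}\,\mathbb E_y\sup\{q_n(x)^+:\ n\ge N-\tau_k,\ x\le\ell_k-b\}.\tag{7}$$

**Step 5: summing over the switching time.** Put
$$n_0=\Big\lfloor\frac{N\tilde D}{\tilde D+M\hat D}\Big\rfloor,\qquad\omega=\min\{1,M/\sqrt{n_0}\},$$
so that $n_0$ has the order of $R$. For integers $0\le r\le\sqrt{n_0}/M$, put $n_r=n_0-rM$, $t_r=N-n_r$ and $v_r=S_{t_r}/M$. There are at least $1/\omega$ such integers.

Under $\tilde{\mathbb P}$, the variable $v_r$ has mean $n_0\hat D+O(\sqrt{n_0})$ and variance $O(n_0)$. So there is a constant $A$ such that
$$\mathcal E_r=\{|v_r-n_0\hat D|\le(A-1)\sqrt{n_0}\}$$
has probability at least $3/4$. Let $I$ be the interval with centre $n_0\hat D$ and radius $A\sqrt{n_0}$.

For $n=n_r$ we have
$$F_n(x)=e^{\mu x-n\kappa}\int_0^\infty\mu e^{-\mu u}\,\hat{\mathbb P}(x-u\le S'_n\le x)\,du.$$
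By the Berry–Esseen theorem, the probability in the integral is at most $\min\{1,C(u+1)/\sqrt{n_0}\}$ for all $x$. It is at least $c\omega$ when $x\in I$ and $u\ge CM$, provided $R_0$ is large. So the integral is at most $C\omega$ everywhere and at least $c\omega$ on $I$, with constants that do not involve $b$. Since $2\mu\le2/3$, we can fix $b$ so that
$$q_{n_r}(x)\ge c\,\omega\,e^{\mu x-n_r\kappa}\qquad(x\in I).$$
We then enlarge $R_0$ so that $b+\log M\le\sqrt{n_0}$.

Restrict (7) to those $k$ with $\ell_k-b\ge\min I$, and take $x_k=\min\{\ell_k-b,\max I\}$. Since $M\kappa\ge c$, the largest term in any subset of the geometric sequence $e^{-n_r\kappa}$ is at least $c$ times the sum of that subset. Hence
$$e_i\ge c\,\omega\sum_re^{-n_r\kappa}\,\mathbb E_y\sum_k\mathbf 1\{\tau_k\ge t_r\}\,e^{\mu x_k-\ell_k}.$$

On $\mathcal E_r$, keep only the smallest $k$ with $\ell_k>\max\{\bar Z_i(t_r),v_r-\log M\}$. It satisfies $\tau_k>t_r$ and $x_k\ge v_r-\log M-b$. As $\mu\log M\le C$, its term is at least $ce^{\mu v_r}\min\{e^{-\bar Z_i(t_r)},Me^{-v_r}\}$. Average over $i$ and use $(1-\mu)v_r=\lambda S_{t_r}$:
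$$\frac1M\sum_ie_i\ge c\,\omega\,e^{-N\kappa}\sum_r\tilde{\mathbb E}\Big[\min\Big\{1,\frac1M\sum_ie^{v_r-\bar Z_i(t_r)}\Big\};\ \mathcal E_r\Big].$$
By (6) each expectation is at least $c$, and there are at least $1/\omega$ of them. ∎

### Proof of Theorem 2

Fix $y$ and $i$. For $k\ge0$, let $T_k$ be the first time that $\min_j|z_j|\ge k$. An error on task $i$ implies, for some $k$ and some $\epsilon=\pm1$, the event
$$\mathcal A=\{T_k\le N<T_{k+1},\ \ \epsilon z_i(T_k)\ge0,\ \ y_iz_i(N)\le0\}.$$

Consider the hybrid law in which task $i$ has class $\epsilon$ up to $T_k$ and class $-\epsilon$ afterwards. Under it the steps, measured against the current classes, are i.i.d. copies of $s_1$. Let $S$ be their sum. The steps on $i$ sum to $\zeta=|z_i(T_k)|$ up to $T_k$ on $\mathcal A$, and we write $U'$ for their sum after $T_k$.

If $\epsilon=-y_i$, the density of $\mathbb P_y$ with respect to the hybrid law is $e^{-\zeta}$, and $\mathcal A$ forces $U'\le\zeta$. If $\epsilon=y_i$, the density is $e^{-U'}$, and $\mathcal A$ forces $U'\ge\zeta$. In both cases it equals $e^{-\max\{\zeta,U'\}}$.

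On $\mathcal A$ every non-zero step was taken on a task with $|z_j|<k+1$, so $S\le M(k+1+a)+U'$. With $k^*=(S-M(1+a))/(M+1)$, this gives
$$\max\{\zeta,U'\}\ge\max\{k,\ k^*+M(k^*-k)\}\ge k^*+|k-k^*|.$$
The law of $S$ does not depend on $k$ or $\epsilon$. Summing over both,
$$\mathbb P_y(\hat y_i\ne y_i)\le2\,\frac{e+1}{e-1}\,\mathbb Ee^{-k^*}\le12\,e^ae^{-N\kappa}.\qquad∎$$

### Proof of Theorems 3 and 6

A non-adaptive policy gives some task at most $R$ labels. The quantity $\mathbb E\min\{1,e^{-S'_n}\}$ is non-increasing in $n$ by Jensen's inequality, so (5) gives $P_e\ge F_{\lfloor R\rfloor}(0)/(2M)$. By Cramér's theorem the rate is at most $\max_x\Lambda_1(x)=\Lambda_1(1/2)$. With known accuracies, `UNI` attains this rate by the Chernoff bound.

Hölder's inequality gives $\Lambda_Q(\lambda)\ge\Lambda_1(Q\lambda)$. Since $\Lambda_1$ increases on $[0,1/2]$, (3) yields $\mu\ge Q\lambda$, that is, $\mu\ge Q/(M+Q)$. Strict concavity gives $\kappa>2\mu\Lambda_1(1/2)$, and both ratio bounds follow.

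For identical workers of weight $w$,
$$\Lambda_1(x)=\log\cosh(w/2)-\log\cosh((1/2-x)w).$$
For $0<x\le1/2$, this is asymptotic to $xw$ as $w\to\infty$ and to $x(1-x)w^2/2$ as $w\to0$. This gives the two limits. ∎

### Proof of Theorem 5

The step of a plain worker is $\bar w\xi_1$, and discarded labels are left out of all likelihoods, so (2) still holds. Put
$$d=\tfrac14\min\{D,\ 2\bar p-1,\ \bar w(2\bar p-1)\},\qquad\theta=\frac{2d}{\max\{a,1\}^2},\qquad\gamma=\frac\theta Q,$$
and take $m=\lceil16a/(\gamma d)\rceil$ and $K=\lceil12a/d\rceil$. Throughout, $M$ is large in terms of these constants. A *stay* is the period that a task spends in the pool after one admission.

**Step 1: properties of every run.**

- **(P1)** In lap $k$, all tasks have $|z_j|<a(k+1)$, and those outside the pool have $|z_j|\ge a(k-1)$.
- **(P2)** In a period containing $t$ regular workers, the pointer advances at most $2Qt+6H$ places. So the lap grows by at most $2Qt/M+2$.
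- **(P3)** In lap $k$, each pool task has had at least $k/2-2$ labels. Any two pool tasks are within cyclic distance $Lk$, where $L=8QHK$.
- **(P4)** By lap $k$, any two tasks have shared at most $k/m+1$ regular workers.

For (P1), a score changes only while $|z_j|<ak$, and by at most $a$. Moreover, in lap $k-1$ the pointer left each task either in the pool or with $|z_j|\ge a(k-1)$, and any later release is at least at that level.

For (P2), by (P1) the pointer skips only tasks that were in the pool when the lap began. A task admitted in lap $k$ has had no label in that lap, so it has had at most $K(k-1)$ regular workers. It therefore cannot leave before receiving another, and the period contains at most $Qt+H$ admissions. An advance of $x$ places thus satisfies $x\le Qt+H+H(x/M+2)$.

For (P3), every regular worker during a stay labels one of the at most $H$ tasks that were in the pool when the stay began. By lap $k$ there have been at most $HKk$ such workers. By (P2) the pointer has moved at most $Lk$ places, so the stay began in a lap $l\ge k/2-1$. By (P1) the task had at least $l-1$ labels at that point.

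Property (P4) follows from rule (ii).

**Step 2: auxiliary laws.** Fix $y$ and $i$. For a lap $k$ and a sign $\epsilon$, let $T$ be the number of workers served before $i$ is admitted in lap $k$, with $T=\infty$ if it is not. Let $\mathcal B_k$ be the event that this admission occurs, that $i$ never leaves afterwards, that $\epsilon z_i(T)\ge0$, and that $y_iz_i(N)\le0$.

We also allow $k=\infty$. In that case $T=\infty$, $\epsilon=-y_i$, and $\mathcal B_\infty$ is the event that $i$ ends outside the pool with $y_iz_i(N)\le0$. These events together cover an error on task $i$.

Define a law $\mathbb Q_k$ as follows. Task $i$ has class $\epsilon$ up to $T$ and $-\epsilon$ afterwards, and outcomes and steps are measured against the current classes. Draw two independent i.i.d. sequences of $N$ outcomes, from $\tilde{\mathbb P}$ and $\hat{\mathbb P}$ respectively.

- Regular workers up to $T$ use the first sequence, in order.
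- Regular workers after $T$ who label $i$ use the second, with $i$ in position 1.
- All other workers have the original law.

Let $\tilde S_t$ be the sum of all steps in the first $t$ outcomes of the first sequence, and let $\bar S_t=\max_{u\le t}\tilde S_u$. Let $\hat S_n$ be the sum of $s_1$ over the first $n$ outcomes of the second. Put $\Psi_\infty=1$ and
$$\Psi_k=\max_{0\le t\le N}\exp\big(-\mu|\bar S_t-Mak|-\mu|\hat S_{N-t}-ak|\big).$$
Let $\mathbb Q'_k$ be $\mathbb Q_k$ reweighted by $\Psi_k/\mathbb E\Psi_k$.

Changing one outcome changes $\log\Psi_k$ by at most $C/M$. So under $\mathbb Q'_k$, the law of each worker's outcome given the past is within a factor $e^{C/M}$ of the original law. Every step $s$ and every bit $\xi$ therefore has conditional mean at least $2d$. By Hoeffding's lemma, $e^{\theta(d-s)}$ and $e^{\theta(d-\xi)}$ have conditional mean at most 1.

We also have

$$\sum_k\mathbb E\Psi_k\le C.\tag{8}$$

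Indeed, restricting $t$ to multiples of $M$ changes $\Psi_k$ by a bounded factor. Use $M|x-ak|+|x'-ak|\ge(M-1)|x-ak|+|x'-x|$ and sum over finite $k$. This gives
$$\sum_{k<\infty}\Psi_k\le C\sum_le^{-|X_l|},\qquad X_l=\mu(\hat S_{N-lM}-\bar S_{lM}/M).$$
Given the first sequence, $X_l$ has independent increments as $l$ decreases, and $X_{l-h}-X_l$ is at least $\mu$ times a sum of $hM$ steps of $\hat S$. Since $\hat{\mathbb E}e^{-\mu s_1}\le e^{-d\mu}$, this increment is at most 1 with probability at most $e^{1-ch}$. By the Markov property at the first visit, each unit interval is visited at most $C$ times in expectation. This proves (8).

**Step 3: fluctuations.** Let $\Gamma_j\ge0$ be the least number such that the following hold at all times.

- **(a)** Summed over all labels used so far on $j$, both $\sum(d-\xi)$ and $\sum(d-s)$ are at most $\Gamma_j$.
- **(b)** If $k<\infty$ and $j$ was admitted in lap $l\le k$, then over its labels since that admission, $\sum(d-s)\le\Gamma_j+\frac2\theta\log(k-l+1)$.

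Exponentiate $\theta$ times each of these sums, and combine the results with weights $\frac14$, $\frac14$ and $\frac1{4(k-l+1)^2}$, as in the method of mixtures [Robbins, 1970]. This gives a $\mathbb Q'_k$-supermartingale $G_j$ that starts below 1. It reaches $e^{\theta x}/4$ if $\Gamma_j\ge x>0$.

Each worker changes at most $Q$ of the $G_j$, and which ones is known in advance. By Hölder's inequality, any product of the $G_j^{1/Q}$, each stopped at its own hitting time, is a supermartingale. This is a sequential form of the inequality of Finner [1992]. Hence, for every set $J$ of tasks,

$$\mathbb Q'_k(\Gamma_j\ge x_j\text{ for all }j\in J)\le\prod_{j\in J}4e^{-\gamma x_j}.\tag{9}$$

Put $\Xi=\sum_j(\Gamma_j+1)$. Summing (9) over the integer parts of the $\Gamma_j$ gives $\mathbb E_{\mathbb Q'_k}e^{\gamma\Xi/2}\le C^M$. By Jensen's inequality, for any constant $C'$ and $M\ge2C'/\gamma$,

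$$\mathbb E_{\mathbb Q'_k}e^{C'\Xi/M}\le C^{2C'/\gamma}.\tag{10}$$

**Step 4: distorted weights.** For $j\ne i$, let $\Delta'_j$ count the regular workers after $T$ who have so far labelled both $j$ and $i$. Put $\Delta'_i=0$. Let $\Delta_j$ count all remaining regular workers of $j$ for whom some other assigned task had a wrong reference.

Apart from these workers, each label moves $z_j$ towards its current class by exactly its step. Each exception differs from its step by at most $2a$.

By (a), a task $j$ with a wrong reference has had at most $\Gamma_j/d$ labels. For $j=i$ we need this only up to $T$. Hence $\sum_j\Delta_j\le C\Xi$.

By (P3), a task $j\ne i$ can be in the pool with a wrong reference only in laps up to $\beta_j=\lceil2\Gamma_j/d\rceil+4$. So (P3) and (P4) give
$$\Delta_i\le\sum_{j\ne i}(\beta_j/m+1)\,\mathbf 1\{\operatorname{dist}(i,j)\le L\beta_j\},$$
and therefore
$$e^{4a\Delta_i}\le\prod_{j\ne i}\Big(1+\sum_{\beta\ge\operatorname{dist}(i,j)/L}\mathbf 1\{\beta_j=\beta\}\,e^{4a(\beta/m+1)}\Big).$$
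Expand the product and apply (9) to each term. Since $4a/m\le\gamma d/4$, and at most $2L\beta$ tasks lie within distance $L\beta$ of $i$,

$$\mathbb E_{\mathbb Q'_k}e^{4a\Delta_i}\le\exp\Big(C\sum_{\beta\ge1}2L\beta\,e^{-\gamma d\beta/4}\Big)\le C.\tag{11}$$

**Step 5: plain workers.** Suppose that task $j$ has had $\nu$ labels at some time in lap $k'$. For $j\ne i$, (P1) and (P4) bound the sum of its steps by
$$|z_j|+2a(\Delta_j+\Delta'_j)\le6ak'+2a\Delta_j.$$
The same bound holds for $i$, where the change of class adds at most $2|z_i(T)|\le2ak'$. By (a),
$$d\nu\le\Gamma_j+2a\Delta_j+6ak'.$$
At a plain label we have $\nu\ge Kk'\ge12ak'/d$, and so $\nu\le2(\Gamma_j+2a\Delta_j)/d$. The total number $V$ of plain workers is therefore at most $C\Xi$.

Let $u_j$ be $z_j$ multiplied by the class of $j$. Up to time $T$, (a) gives $u_j\ge-\Gamma_j-2a\Delta_j$, and hence

$$u_j\ge|z_j|-2(\Gamma_j+2a\Delta_j).\tag{12}$$

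Up to time $T$, the sum $\sum_ju_j$ also differs from the current value of $\tilde S$ by at most $2a\sum_j\Delta_j+aV\le C\Xi$.

**Step 6: waiting times.** Let $k<\infty$ and work on $\mathcal B_k$. Let $T^\dagger$ be the time at which $i$ becomes the oldest task during its last stay, or $N$ if it never does. Consider all stays that begin no later than that last stay. Describe each by its lap of admission $l$ and the number $h$ of regular workers served during it up to $T^\dagger$. Let $h_i$ be this number for the last stay of $i$.

Choose a stay $(l,h)$ that maximises $h-(k-l)$. The maximum is at least $h_i\ge0$, so $h_i\le h$ and $k-l\le h$.

Let $(l',h')$ be a stay in progress when the chosen one begins. By (P2), $l-l'\le h'/2+2$, and by maximality, $h'\le h+l-l'$. Thus

$$h'\le2h+4,\qquad k-l'\le2h+4.\tag{13}$$

A stay in progress at the last admission of $i$ satisfies $k-l'\le h'/2+2$ and $h'\le h+k-l'$, so it also satisfies (13).

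Each of the $h$ regular workers of the chosen stay labels the oldest task. That task belongs to one of at most $H$ stays satisfying (13), which concern distinct tasks and exclude the last stay of $i$. Let $j$ be the task of such a stay, and let $\nu_j$ be the number of its labels during the stay up to $T^\dagger$.

By (P1) and (12), $u_j$ starts the stay at no less than $a(l'-1)-2(\Gamma_j+2a\Delta_j)$. By (P1) and (P2), it remains below $a(l'+2Qh'/M+3)$. So (b) gives
$$d\nu_j\le3\Gamma_j+6a\Delta_j+2a\Delta'_j+\tfrac2\theta\log(2h+5)+a\big(4+2Q(2h+4)/M\big),$$
where $\Delta'_j$ is counted up to $T^\dagger$.

Rule (i) lets $i$ receive at most $h_i/m+1$ regular workers between $T$ and $T^\dagger$. Hence $\sum_j\Delta'_j\le Q(h/m+1)$. Summing over the stays,
$$dh\le C\Xi+C\log(2h+5)+\Big(\frac{4aQH}M+\frac{2aQ}m\Big)h.$$
The bracket is at most $d/2$, so $h\le C\Xi$.

Let $t$ and $n$ be the numbers of outcomes used from the two sequences. Every regular worker after $T^\dagger$ labels $i$, so

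$$0\le N-t-n\le V+h_i\le C\Xi.\tag{14}$$

At the last admission of $i$, the tasks outside the pool have $|z_j|\ge a(k-1)$. By (13), the at most $H$ tasks inside have $|z_j|\ge a(l'-1-h'-V)\ge ak-C\Xi$. With (12) this gives $\tilde S_t\ge Mak-C\Xi$. By (P1), $\sum_ju_j\le Ma(k+1)$ at all times up to $T$. Therefore

$$|\bar S_t-Mak|\le C\Xi.\tag{15}$$

**Step 7: the likelihood ratio.** Let $U$ and $U'$ be the sums of the steps on $i$ up to $T$ and after $T$. By (2), the density of $\mathbb P_y$ with respect to $\mathbb Q_k$ on the used labels is
$$\exp\big(\lambda\tilde S_t+\mu\hat S_n-(t+n)\kappa\big)\cdot\begin{cases}e^{-U}&\text{if }\epsilon=-y_i,\\ e^{-U'}&\text{if }\epsilon=y_i.\end{cases}$$

Let $k<\infty$ and $\zeta=|z_i(T)|$, so that $|\zeta-ak|\le a$. On $\mathcal B_k$ we have
$$|U-\zeta|+|U'-\zeta+\epsilon z_i(N)|\le2a\Delta_i.$$
The same two cases as in the proof of Theorem 2 show that the last factor of the density is at most $\exp(2a\Delta_i-\max\{\zeta,U'\})$. Since $\mu\le1/2$,
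$$\max\{\zeta,U'\}\ge(1-\mu)\zeta+\mu U'+\mu|U'-\zeta|.$$

By (15), $\lambda\tilde S_t\le(1-\mu)ak+C\Xi/M$. By (14) and Step 5, the quantities $U'$, $\hat S_n$ and $\hat S_{N-t}$ differ by at most $C\Xi$. Recall that $\mu,\kappa\le C/M$ and $\Xi\ge M$. So the density on $\mathcal B_k$ is at most
$$\exp\big(-N\kappa+2a\Delta_i+C\Xi/M-\mu|\hat S_{N-t}-ak|\big).$$
By (15) again, this is at most

$$e^{-N\kappa}\,\Psi_k\,\exp(2a\Delta_i+C\Xi/M).\tag{16}$$

For $k=\infty$, put $\zeta=|z_i(N)|$. On $\mathcal B_\infty$, (P1) gives $|z_j|\le\zeta+2a$ for all $j$, so $\lambda\tilde S_t\le\zeta+C\Xi/M$. Also $U\ge\zeta-2a\Delta_i$, $n=0$ and $N-t=V$. So (16) holds in this case too.

Finally, (16), the Cauchy–Schwarz inequality, (10) and (11) give
$$\mathbb P_y(\mathcal B_k)\le e^{-N\kappa}\;\mathbb E\Psi_k\;\mathbb E_{\mathbb Q'_k}e^{2a\Delta_i+C\Xi/M}\le Ce^{-N\kappa}\,\mathbb E\Psi_k.$$
Summing over $k$ and $\epsilon$ with (8) completes the proof. ∎
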